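# LAGRANGIAN STOCHASTIC APPROXIMATION FOR NONCONVEX QUADRATIC PROGRAMS: WITH SLOW MULTIPLIERS, THE SMOOTHED ITERATES SOLVE THE SEMIDEFINITE RELAXATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian (Arrow–Hurwicz) stochastic approximation is studied for a quadratic objective and quadratic constraints, none of which need be convex. The observation noise is additive, independent, sub-Gaussian and nondegenerate. The multipliers are kept in a box, which must be large enough to contain a dual solution and a multiplier for which the Lagrangian is strictly convex. The primal and dual gains are of orders $n^{-\alpha}$ and $n^{-\beta}$, with $\alpha,\beta\in(0,1)$.

If $\beta>\alpha$, then from every initial point, with probability one, the multipliers approach the set of dual solutions. The sample mean and second moment of the iterates approach the solution set of the semidefinite relaxation, and the errors in cost and constraints decay at an explicit polynomial rate. If the Lagrangian is strictly convex at the dual solutions, the iterates converge to the global minimum. If there is a duality gap, they oscillate forever, and the oscillation carries the solution of the relaxation. If $\beta\le\alpha$, the method can be trapped at a local minimum, even with two variables and one constraint.

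## 1. Introduction

The Lagrangian method of Arrow and Hurwicz [1] takes a gradient step downward in the parameter and upward in the multipliers. Kushner and Sanvicente [2] proved convergence of its stochastic approximation (SA) form for convex problems, with noise on both the objective and the constraints.

The report of Kushner and Lakshmivarahan [3] adds a local rate theorem and a numerical study, and it leaves three matters open.

* Convergence of the multipliers is assumed there, not proved (Part II, Sections 3 and 9).
* The iterates oscillate, and it is suggested that smoothing might extract something useful from the oscillation (Part II, Section 8).
* On nonconvex examples the cycles did not always seem to die out. Yet the Lagrangian method, alone among those tested, consistently escaped a poor local minimum (Part III, Sections 3 and 5). No theorem is offered for that case.

We ask what the method computes when the problem is not convex, and we give an answer for quadratic data. Suppose that the multiplier gain decreases faster than the parameter gain. Under the conditions of Section 2, the multipliers are then expelled from the region where the Lagrangian is not convex, and they approach the dual solutions. The empirical distribution of the iterates solves, in the limit, Shor's semidefinite relaxation [4]. When the Lagrangian is strictly convex at the dual solutions, the iterates converge to the *global* minimum. Among power law gains with exponents in $(0,1)$, the condition on the gains is also necessary.

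Earlier results are of three kinds.

*Local results.* Polyak [5] proves convergence near a point where the Hessian of the Lagrangian is positive definite. Descent-ascent and augmented Lagrangian methods for nonconvex problems give first or second order stationary points; see [6], [7]. In [6] it is the maximizing variable that moves faster. Borkar's two time scale theorem [8] requires bounded iterates and a stable equilibrium of the fast system for each value of the slow variable. Our fast system is exponentially unstable on part of the multiplier set, and no bound on the iterates is imposed.

*Results with an inner solver.* Averages of minimizers of the Lagrangian solve a convex or convexified problem [9], [10], but a global minimizer must be supplied at each step. Semidefinite programming methods with rank one updates [11], [12] use an eigenvector or matrix exponential subroutine at each step.

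*Low rank iterations.* The method of Burer and Monteiro [13] searches over matrices with $p$ columns. For smooth feasible sets and generic costs, it has no spurious second order critical points when $p(p+1)/2$ exceeds the number of constraints [14]. That requirement is essentially sharp [15]. Our recursion has $p=1$, whatever the rank of the solution, and the missing rank is supplied by time. The closest single vector result known to us is Garber's [16, Theorem 4], which needs matrices with common eigenvectors. Commutativity is removed in [17] for an on-line problem whose matrices are fixed in advance. Here the matrices need not commute, and they are fed back from the iterate.

One device in the proof is borrowed. To show instability we compare two runs which differ in a single noise term, as Jin et al. [18] do for saddle points; the classical SA result of this type is Pemantle's [19]. The new work is to carry this out in the presence of multiplier feedback, and to show that each resulting burst of the iterate dissipates energy.

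Section 2 gives the algorithm and the assumptions, and Section 3 states the theorems. Section 4 contains three lemmas, and Sections 5 to 7 contain the proofs. Applications and limitations are in Section 8.

## 2. The Lagrangian Method. Formulation

A prime denotes transpose. For $x\in R^r$ and symmetric matrices $Q_i$, let

$$q_i(x)=\tfrac12x'Q_ix+g_i'x+q_i(0),\qquad i=0,\dots,s,$$

and put $f=q_0$, $q=(q_1,\dots,q_s)'$. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad q_i(x)\le0\ \ (1\le i\le s_1),\qquad q_i(x)=0\ \ (s_1<i\le s).\tag{2.1}$$

We call it *homogeneous* if all $g_i=0$. Define

$$L(x,\lambda)=f(x)+\lambda'q(x)=\tfrac12x'S(\lambda)x+g(\lambda)'x+L(0,\lambda),\qquad d(\lambda)=\inf_xL(x,\lambda).$$

Let $K=\{\lambda\in R^s:\lambda^i\ge0,\ i\le s_1\}$ and $\Lambda=\{\lambda\in K:|\lambda^i|\le M\text{ for all }i\}$. Let $\Pi$ be the projection onto $\Lambda$. From any $X_1\in R^r$ and $\lambda_1\in\Lambda$, the algorithm is

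$$X_{n+1}=X_n-a_n[L_x(X_n,\lambda_n)+\zeta_n(\lambda_n)],\qquad \zeta_n(\lambda)=\xi_n^0+\sum_{i=1}^s\lambda^i\xi_n^i,\tag{2.2}$$

$$\lambda_{n+1}=\Pi\big[\lambda_n+b_n(q(X_n)+\psi_n)\big].\tag{2.3}$$

Here $\xi_n^i$ is the error in the observed gradient of $q_i$, and $\psi_n$ is the error in the observed value of $q$. The gains are

$$a_n=An^{-\alpha},\qquad b_n=Bn^{-\beta},\qquad \varepsilon_n=b_n/a_n,\qquad A,B>0,\quad \alpha,\beta\in(0,1).$$

This is the recursion of [2], [3], with its bound on the multipliers, but with no truncation of $X_n$ or of the step length. We use the following assumptions.

**(A2.1)** $S(\hat\lambda)$ is positive definite for some $\hat\lambda\in\Lambda$. Its least eigenvalue is denoted by $\kappa$.

**(A2.2)** $d(\cdot)$ attains its maximum $d^*$ over $K$ at a point $\bar\lambda$ with $\max_i|\bar\lambda^i|<M$. Put $\Lambda^*=\{\lambda\in\Lambda:d(\lambda)=d^*\}$.

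**(A2.3)** The vectors $\omega_n=(\xi_n^0,\dots,\xi_n^s,\psi_n)$ are independent and have mean zero. There are $\sigma,\sigma_0>0$ such that, for all $n$, all vectors $h$ and all $\lambda\in\Lambda$,

$$E\exp(h'\omega_n)\le\exp(\sigma^2|h|^2/2),\qquad \operatorname{Cov}\zeta_n(\lambda)\succeq\sigma_0^2I.$$

**Discussion of the conditions.** If $f$ is strictly convex, then (A2.1) holds with $\hat\lambda=0$, whatever the constraints. It also holds for large $M$ if one constraint confines $x$ to an ellipsoid. Given (A2.1), condition (A2.2) holds for large $M$ if all constraints are inequalities and some point satisfies them strictly. We do not assume uniqueness, strict complementarity, or independence of the constraint gradients.

Central differences of a quadratic are exact. So the Kiefer–Wolfowitz form of the method, with a fixed difference interval and with $q$ also observed at $X_n$, is a case of (2.2), (2.3). Condition (A2.3) then holds for independent centered Gaussian observation errors with fixed variances, provided that the variance for $f$ is positive.

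**The relaxation.** Among probability measures $\nu$ on $R^r$ with finite second moments, consider the problem

$$\text{minimize}\int f\,d\nu\quad\text{subject to}\quad\int q_i\,d\nu\le0\ \ (1\le i\le s_1),\qquad\int q_i\,d\nu=0\ \ (i>s_1).\tag{2.4}$$

Only the mean $\bar x$ and the second moment matrix $Y$ enter. They enter linearly, and they range over $\{Y\succeq\bar x\bar x'\}$. Thus (2.4) is Shor's semidefinite program, and its dual is the maximization of $d$ over $K$.

By (A2.1) the dual is strictly feasible, and by (A2.2) its value is finite. The duality theorem of semidefinite programming [20, Theorem 3.1] then says that (2.4) has a solution $\nu^*$, with value $d^*$. In particular,

$$\int L(y,\lambda)\,\nu^*(dy)\le d^*\qquad\text{for all }\lambda\in\Lambda.\tag{2.5}$$

## 3. Theorem Statements

For $\beta>\alpha$, define

$$\rho_0=\min\Big\{\alpha,\frac{\beta-\alpha}{2}\Big\}\ \text{ for homogeneous problems},\qquad \rho_0=\min\Big\{\alpha,\frac{\beta-\alpha}{4}\Big\}\ \text{ otherwise.}$$

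The first theorem says that the algorithm makes its own Lagrangian asymptotically convex.

**Theorem 3.1.** *Assume (A2.1), (A2.3) and $\beta>\alpha$, and let $0<\rho<\rho_0$. Then w.p.1, for all large $n$,*

$$S(\lambda_n)\succeq-n^{-\rho}I,\qquad \varepsilon_n|X_n|^2\le n^{-2\rho}.$$

Define the smoothed quantities

$$\bar X_n=\frac1n\sum_{k=1}^nX_k,\qquad Y_n=\frac1n\sum_{k=1}^nX_kX_k',\qquad \bar q_{i,n}=\frac1n\sum_{k=1}^nq_i(X_k).$$

In (2.4), the pair $(\bar X_n,Y_n)$ has cost $\bar f_n=\bar q_{0,n}$ and constraint violation

$$v_n=\sum_{1\le i\le s_1}\max(\bar q_{i,n},0)+\sum_{i>s_1}|\bar q_{i,n}|.$$

**Theorem 3.2.** *Assume (A2.1) to (A2.3) and $\beta>\alpha$. The following hold w.p.1, from every initial point.*

*(a) The sequence $(\bar X_n,Y_n)$ is bounded, and each of its limit points solves the relaxation (2.4). For every $\rho<\min\{\rho_0,1-\beta\}$,*

$$|\bar f_n-d^*|+v_n=O(n^{-\rho}).$$

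*(b) $\operatorname{dist}(\lambda_n,\Lambda^*)\to0$. If $\rho_0>1-\beta$, then $\lambda_n$ converges to a point of $\Lambda^*$.*

*(c) If $S(\lambda)$ is positive definite for some $\lambda\in\Lambda^*$, then (2.1) has a unique global minimizer $x^*$, and $n^{-1}\sum_{k\le n}|X_k-x^*|^2=O(n^{-\rho})$ with $\rho$ as in (a). If $S(\lambda)$ is positive definite for every $\lambda\in\Lambda^*$, then $X_n\to x^*$.*

*(d) If $d^*$ is less than the infimum in (2.1), then $\liminf_n n^{-1}\sum_{k\le n}|X_k-\bar X_n|^2>0$. In particular, $X_n$ does not converge.*

For the converse, take $r=2$, $M=1$, a parameter $G$, and the problem

$$\text{minimize }\ \tfrac12(7x_1^2+4x_1x_2+x_2^2)-2x_1\quad\text{subject to}\quad Gx_1(1-x_1)\le0.\tag{3.1}$$

Its global minimum is $-\frac12$, at $(1,-2)$. The origin is a strict local minimum, with value $0$.

**Theorem 3.3.** *Let $\beta\le\alpha$ and $A,B>0$. Let the $\xi^0_n$ be independent standard normal vectors, and let the constraint be observed exactly. For all large $G$, problem (3.1) satisfies (A2.1) to (A2.3), and $S$ is positive definite on $\Lambda^*$. Nevertheless, from every initial point, $X_n\to0$ with positive probability.*

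**Remarks on the theorems.** For gains of the stated form, the conclusions of Theorem 3.2 thus hold for all problems satisfying (A2.1) to (A2.3) if and only if $\beta>\alpha$. The gains in [2] and [3] decrease at equal rates.

The idea of the proof is as follows. If $S(\lambda_n)$ has a negative eigenvalue, the noise excites the corresponding mode, and slow multipliers cannot suppress it before $X_n$ becomes large. The resulting burst lowers an energy which measures both the size of $X_n$ and the distance of $\lambda_n$ from the region where $L$ is convex. Once this energy is small, the usual convex argument applies with a small error.

## 4. Three Lemmas

In Sections 4 to 6, assume $\beta>\alpha$, (A2.1) and (A2.3). Let $\mathcal B_n$ be generated by $\omega_1,\dots,\omega_{n-1}$, and write $\zeta_n$ for $\zeta_n(\lambda_n)$. The letters $c,C$ denote nonrandom positive constants which may change from line to line. "For large $m$" means for all $m$ beyond an index which is finite w.p.1.

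When $m$ is given, write $a,b,\varepsilon$ for $a_m,b_m,\varepsilon_m$, and let $\ell=\lceil\log2m\rceil$. On $[m,2m]$, each of the three sequences lies between its value at $m$ and half of that value. Put

$$J(j,n)=\sum_{k=j}^{n-1}b_k|X_k|^2.$$

**Lemma 4.1.** *For large $k$, $|\omega_k|\le\log k$. Let $h_k$ be $\mathcal B_k$ measurable vectors, and let $u_m$ be positive numbers. Then for large $m$ and all $n>m$,*

$$\Big|\sum_{k=m}^{n-1}h_k'\omega_k\Big|\le u_m\sum_{k=m}^{n-1}|h_k|^2+\frac{\sigma^2\log m}{u_m}.$$

**Proof.** The first assertion follows from the Gaussian tail bound and the Borel–Cantelli lemma. For $t=\pm2u_m/\sigma^2$, the sequence $\exp(t\sum h_k'\omega_k-\frac12t^2\sigma^2\sum|h_k|^2)$ is a supermartingale. By the maximal inequality, the second assertion fails at a given $m$ with probability at most $2m^{-2}$. Q.E.D.

**Lemma 4.2.** *There is a nonrandom $C$ such that $\varepsilon_n|X_n|^2\le C$ for large $n$.*

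**Proof.** Write $l=\log n$. For large $n$, both $|X_{n+1}-X_n|$ and $|X_n-X_{n-1}|$ are at most $Ca_n(|X_n|+l)$. By (2.2),

$$\frac{|X_{n+1}|^2-|X_n|^2}{2a_n}\le-X_n'S(\lambda_n)X_n+Cl|X_n|+Ca_n(|X_n|+l)^2.$$

The variational inequality for the projection gives

$$\begin{aligned}\frac{|\lambda_n-\hat\lambda|^2-|\lambda_{n-1}-\hat\lambda|^2}{b_{n-1}}&\le2(\lambda_n-\hat\lambda)'(q(X_{n-1})+\psi_{n-1})\\&\le X_n'[S(\lambda_n)-S(\hat\lambda)]X_n+C(|X_n|+l)+Ca_n(|X_n|+l)^2.\end{aligned}$$

When the two right sides are added, $S(\lambda_n)$ cancels. The sum is at most $-\frac\kappa2|X_n|^2+Cl^2$, hence at most $-c|X_{n+1}|^2+Cl^2$.

The ratio $b_{n-1}/a_n$ decreases, and is $o(l^{-2})$. So the sequence

$$\Gamma_n=\frac{b_{n-1}}{2a_n}|X_{n+1}|^2+|\lambda_n-\hat\lambda|^2$$

satisfies $\Gamma_n-\Gamma_{n-1}\le-ca_n(\Gamma_n-C)$ for large $n$. Since $\sum a_n=\infty$, we get $\limsup\Gamma_n\le C$. Q.E.D.

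Consequently, for large $m$ and $m\le k\le2m$, the second order terms in both recursions satisfy

$$a_k|L_x(X_k,\lambda_k)+\zeta_k|^2+b_k|q(X_k)+\psi_k|^2\le Ca(|X_k|^2+\ell^2).\tag{4.1}$$

**Windows.** Fix $\rho_1\in(0,\rho_0)$. Given $m$ and $R\in[m^{-\rho_1},1]$, put $m_0=m$. Let $m_{i+1}$ be the first index for which

$$\sum_{k=m_i}^{m_{i+1}-1}a_k\ge\ell^2/R.$$

We call $[m_i,m_{i+1})$ a *stretch*. The *window* $[m,m^+)$ consists of the first $\ell^2$ stretches. Since $\alpha+\rho_1<1$, for large $m$ we have

$$m^+-m\le\frac{C\ell^4}{aR}\le m,\qquad \frac{\ell^4}{R}\le\sum_{k=m}^{m^+-1}a_k\le\frac{2\ell^4}{R},\qquad\sum_{k=m}^{m^+-1}b_k\le\frac{2\varepsilon\ell^4}{R}.\tag{4.2}$$

Also, $\varepsilon/R^2$ is bounded by a negative power of $m$.

**Lemma 4.3.** *Let $R_m$ be $\mathcal B_m$ measurable. For large $m$, the following holds. If $R=R_m\in[m^{-\rho_1},1]$ and $J(m,m^+)\le R/\ell^3$, then $S(\lambda_k)\succeq-2RI$ for $m\le k\le m^+$.*

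**Proof.** 1°. *Reduction to one stretch.* Condition on $\mathcal B_m$, so that $R$ and the stretches are fixed. Call a stretch, or the window, *quiet* if on it $\sum b_k|X_k|^2\le R/\ell^3$ and every $|\omega_k|\le\ell$. On a quiet interval the multiplier moves a total distance of at most

$$C\sum b_k(|X_k|^2+\ell)\le C(R/\ell^3+\varepsilon\ell^5/R)\le CR/\ell^3.\tag{4.3}$$

Suppose that the window is quiet and that the conclusion fails. Then every stretch is quiet, and by (4.3) every $S(\lambda_{m_i})$ has an eigenvalue at most $-R$.

We will show that a stretch which starts with such an eigenvalue is quiet with conditional probability at most a constant $p<1$. The event just described then has probability at most $p^{\ell^2}$, which is summable in $m$. Together with Lemma 4.1, this proves the lemma.

2°. *Two runs.* Let $[j,n+1)$ be such a stretch, and condition on $\mathcal B_j$. Let $-\gamma\le-R$ be the least eigenvalue of $S(\lambda_j)$, with unit eigenvector $e$. Construct a second run $(\tilde X_k,\tilde\lambda_k)$ from the same state at time $j$. It uses an independent copy $\tilde\omega_j$ at step $j$, and the original noise afterwards.

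Given the later noise, the two runs are independent and have the same law. By Jensen's inequality,

$$P\{\text{the stretch is quiet}\}^2\le P\{\text{it is quiet in both runs}\}.\tag{4.4}$$

Put $\chi=\zeta_j(\lambda_j)-\tilde\zeta_j(\lambda_j)$. Then $E(e'\chi)^2\ge2\sigma_0^2$ and $E|\chi|^4\le C$. The Paley–Zygmund and Markov inequalities give constants $c_0,C_0>0$ such that

$$P\{|e'\chi|\ge\sigma_0,\ |\chi|\le C_0\}\ge c_0.\tag{4.5}$$

It remains to show that, for $m$ beyond a nonrandom bound, the two runs cannot both be quiet on the event in (4.5). Then (4.4) gives $p=(1-c_0)^{1/2}$.

3°. *The runs separate.* Suppose that both are quiet, and that the event in (4.5) occurs. Put

$$U_k=X_k-\tilde X_k,\qquad N_k=|U_k|+\varepsilon^{-1/2}|\lambda_k-\tilde\lambda_k|.$$

Then $|e'U_{j+1}|\ge\sigma_0a_j$, and $N_{j+1}\le a_j(C_0+2\varepsilon^{1/2}\ell)\le2C_0a_j$.

For $j<k<n$, subtract the two recursions. Using (4.3) and the fact that $\Pi$ does not increase distances, we obtain

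$$|U_{k+1}-(I-a_kS(\lambda_j))U_k|\le a_k\delta_kN_k,$$

$$\varepsilon^{-1/2}|\lambda_{k+1}-\tilde\lambda_{k+1}|\le\varepsilon^{-1/2}|\lambda_k-\tilde\lambda_k|+a_k\delta_kN_k,$$

where

$$\delta_k=C\big[R/\ell^3+\varepsilon^{1/2}(\ell+|X_k|+|\tilde X_k|)\big].$$

On the stretch, $\sum a_k\le2\ell^2/R$ and $\varepsilon\sum a_k|X_k|^2\le2R/\ell^3$, and the same holds for $\tilde X_k$. By the Schwarz inequality,

$$\Delta:=\sum a_k\delta_k\le C\big(\ell^{-1}+\varepsilon^{1/2}\ell^3/R+\ell^{-1/2}\big)\to0.$$

For small $a_k$, the norm of $I-a_kS(\lambda_j)$ is $1+\gamma a_k$. So $N_{k+1}\le(1+\gamma a_k+2a_k\delta_k)N_k$. With $P_k=\prod_{j<i<k}(1+\gamma a_i)$, this gives $N_k\le P_kN_{j+1}\exp(2\Delta)$. Taking the component along $e$ and summing,

$$|e'U_n/P_n-e'U_{j+1}|\le\Delta\exp(2\Delta)N_{j+1}\le\sigma_0a_j/2.$$

Since $\gamma\ge R$, we have $P_n\ge\exp(\ell^2/4)$. Hence $|U_n|\ge\frac12\sigma_0a_j\exp(\ell^2/4)$, which exceeds every power of $m$. But quietness gives $|U_n|\le2b_n^{-1/2}\le Cm^{1/2}$, a contradiction. Q.E.D.

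## 5. Proof of Theorem 3.1

1°. *The energy.* Choose $\rho<\rho_1<\rho_2<\rho_0$, and put $\theta_n=n^{-\rho_2}$ and $\theta=\theta_m$. The ratios $a/\theta$ and $\varepsilon/\theta^2$ are bounded by negative powers of $m$. For a nonhomogeneous problem, so is $\varepsilon/\theta^4$. Define

$$D_n=\{\mu\in\Lambda:S(\mu)\succeq\theta_nI\},\qquad \mathcal E_n=\tfrac12\varepsilon_n|X_n|^2+\operatorname{dist}(\lambda_n,D_n)^2.$$

The sets $D_n$ increase, and contain $\hat\lambda$ for large $n$. For $\lambda\in\Lambda$ and $t\ge0$,

$$S(\lambda)\succeq-tI\quad\text{implies}\quad\operatorname{dist}(\lambda,D_n)\le C_1(t+\theta_n).\tag{5.1}$$

To see this, move $\lambda$ toward $\hat\lambda$ by the fraction $\min\{1,(t+\theta_n)/\kappa\}$.

By Lemma 4.2, we can fix a nonrandom $C_2\ge2+9C_1^2$ such that $\mathcal E_n\le C_2$ for large $n$. Put $R_n=(\mathcal E_n/C_2)^{1/2}$. It is enough to prove

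$$R_n=O(n^{-\rho_1}),\tag{5.2}$$

because $S(\lambda_n)\succeq-C\operatorname{dist}(\lambda_n,D_n)I$.

In 2° and 3°, let $m$ be large, suppose that $R=R_m\ge m^{-\rho_1}$, and use the corresponding window. Note that $\theta/R$ is bounded by a negative power of $m$.

2°. *Dissipation.* We claim that for $m\le j\le n\le m^+$,

$$\tfrac12\varepsilon_n|X_n|^2-\tfrac12\varepsilon_j|X_j|^2\le-\sum_{k=j}^{n-1}b_kX_k'S(\lambda_k)X_k+\frac\theta4J(j,n)+o(\theta^2).\tag{5.3}$$

Expand $|X_{k+1}|^2$ and use the fact that $\varepsilon_k$ decreases. Besides the quadratic form, three sums appear.

* The sum of $-b_kg(\lambda_k)'X_k$ is absent in the homogeneous case. Otherwise use $C|X_k|\le\theta|X_k|^2/12+C/\theta$. By (4.2), the sum is at most $\theta J/12+C\varepsilon\ell^4/\theta^2$.
* The sum of $-b_kX_k'\zeta_k$ is at most $\theta J/12+C\ell b/\theta$. This is Lemma 4.1, with $u_j$ a small multiple of $\theta_j/b_j$.
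* By (4.1) and (4.2), the second order terms add up to at most $\theta J/12+Ca\varepsilon\ell^6/\theta$.

Since $b=a\varepsilon$, all the remainders are $o(\theta^2)$. This proves (5.3).

Let $\mu$ be the point of $D_m$ nearest to $\lambda_m$. We have

$$|\lambda_{k+1}-\mu|^2-|\lambda_k-\mu|^2\le2b_k(\lambda_k-\mu)'(q(X_k)+\psi_k)+b_k^2|q(X_k)+\psi_k|^2.$$

Treat the terms linear in $X_k$, and the second order terms, as above. The terms containing $q(0)+\psi_k$ are at most $Cb_k\ell|\lambda_k-\mu|$. Hence

$$\begin{aligned}|\lambda_n-\mu|^2-|\lambda_m-\mu|^2\le{}&\sum_{k=m}^{n-1}b_kX_k'[S(\lambda_k)-S(\mu)]X_k+\frac\theta4J(m,n)\\&+o(\theta^2)+\frac{C\varepsilon\ell^5}{R}\max_{m\le k<n}|\lambda_k-\mu|.\end{aligned}\tag{5.4}$$

Put $H_n=\frac12\varepsilon_n|X_n|^2+|\lambda_n-\mu|^2$. Then $H_m=\mathcal E_m=C_2R^2$, and $H_n\ge\mathcal E_n$ for $n\ge m$.

Add (5.3), with $j=m$, to (5.4). The matrices $S(\lambda_k)$ cancel, and $S(\mu)\succeq\theta I$. If $H_k\le2H_m$ for $m\le k<n$, then the last term of (5.4) is $O(\varepsilon\ell^5)=o(\theta^2)$. Since $\theta^2\le H_m$, induction on $n$ gives

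$$\mathcal E_n\le H_n\le\mathcal E_m-\frac\theta2J(m,n)+\theta^2\le2\mathcal E_m,\qquad m\le n\le m^+.\tag{5.5}$$

3°. *Each window lowers the energy.* If $J(m,m^+)>R/\ell^3$, then (5.5) gives

$$\mathcal E_{m^+}\le\mathcal E_m-\frac{\theta R}{4\ell^3}.\tag{5.6}$$

Suppose instead that $J(m,m^+)\le R/\ell^3$. By Lemma 4.3, $S(\lambda_k)\succeq-2RI$ for $m\le k\le m^+$. Since $J=\sum a_k\varepsilon_k|X_k|^2$, (4.2) shows that some $j$ in the window has $\varepsilon_j|X_j|^2\le R^2/\ell^7$. Apply (5.3) from this $j$:

$$\tfrac12\varepsilon_{m^+}|X_{m^+}|^2\le R^2/\ell^7+3R^2/\ell^3+o(\theta^2)\le R^2.$$

By (5.1), $\operatorname{dist}(\lambda_{m^+},D_{m^+})\le3C_1R$. Thus $\mathcal E_{m^+}\le(1+9C_1^2)R^2\le\mathcal E_m-R^2$. So (5.6) holds in this case also.

It follows from (5.6) that $R_{m^+}\le R-c\theta/\ell^3$. By (4.2),

$$R_{m^+}\le R_m\exp\big(-ca\theta(m^+-m)/\ell^7\big).$$

Since $\alpha+\rho_2<1$, we have $ca\theta/\ell^7\ge1/m$ for large $m$. Therefore

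$$R_{m^+}\le R_m\,m/m^+.\tag{5.7}$$

4°. *Conclusion.* Put $T_n=n^{\rho_1}R_n$. Starting from a large index, form a chain of indices as follows. Pass from $m$ to $m^+$ if $T_m\ge1$, and to $m+1$ otherwise.

By (5.7), a step of the first kind multiplies $T$ by at most $(m/m^+)^{1-\rho_1}$. So the chain reaches an index with $T<1$.

For a step of the second kind, use

$$|X_{m+1}|\le2|X_m|+Ca\ell,\qquad|\lambda_{m+1}-\lambda_m|\le C(a\mathcal E_m+b\ell).$$

These give $T_{m+1}\le C$. Thus $T$ is bounded along the chain, and by (5.5) it is bounded inside the windows. This proves (5.2). Q.E.D.

## 6. Proof of Theorem 3.2

1°. *A saddle point inequality.* Fix $\rho\in(0,\rho_0)$, and now let $\theta=m^{-\rho}$. Since $L$ is quadratic in $x$, Theorem 3.1 gives, for large $m$, $k\ge m$ and any $y$,

$$-(X_k-y)'L_x(X_k,\lambda_k)\le L(y,\lambda_k)-L(X_k,\lambda_k)+\tfrac12\theta|X_k-y|^2.$$

Also $(\lambda_k-\mu)'q(X_k)=L(X_k,\lambda_k)-L(X_k,\mu)$. So, for $\mu\in\Lambda$ and $m\le k\le2m$, the increment of $\varepsilon_k|X_k-y|^2+|\lambda_k-\mu|^2$ is at most

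$$2b_k\Big[L(y,\lambda_k)-L(X_k,\mu)+\tfrac12\theta|X_k-y|^2-(X_k-y)'\zeta_k+(\lambda_k-\mu)'\psi_k+Ca(|X_k|^2+\ell^2)\Big].$$

Apply Lemma 4.1, with $u_m=\theta/b$, to $\sum b_kX_k'\zeta_k$, to $\sum b_k\lambda_k'\psi_k$, and to the components of $\sum b_k\zeta_k$ and $\sum b_k\psi_k$. None of these sums involves $y$ or $\mu$. For large $m$ we have $a\ell^2\le\theta$, $\ell b/\theta\le\varepsilon\le\theta^2$ and $\varepsilon|X_m|^2\le\theta^2$.

We conclude that for large $m$, simultaneously for all $n\in[m,2m]$, $y\in R^r$ and $\mu\in\Lambda$,

$$\begin{aligned}|\lambda_n-\mu|^2-|\lambda_m-\mu|^2\le{}&2\sum_{k=m}^{n-1}b_k\big[L(y,\lambda_k)-L(X_k,\mu)+C\theta(1+|y|^2+|X_k|^2)\big]\\&+C\theta^2(1+|y|^2).\end{aligned}\tag{6.1}$$

2°. *Part (a).* Let $-z_k$ denote the bracket in (6.1). Apply (6.1) with any $j\in[m,n]$ in place of $m$. Since $\Lambda$ is bounded and $j^{-\rho}\le\theta$, we get $\sum_{k=j}^{n-1}b_kz_k\le C(1+|y|^2)$. Since $1/b_k$ increases, summation by parts gives

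$$\sum_{k=m}^{n-1}z_k\le C(1+|y|^2)m^\beta.\tag{6.2}$$

First take $y=0$ and $\mu=\hat\lambda$. As $L(x,\hat\lambda)\ge\kappa|x|^2/4-C$, we obtain

$$\sum_{k=m}^{2m-1}|X_k|^2\le Cm.\tag{6.3}$$

So $(\bar X_n,Y_n)$ is bounded.

Next integrate (6.2) in $y$ with respect to $\nu^*$. By (2.5) and (6.3),

$$\sum_{k=m}^{n-1}[L(X_k,\mu)-d^*]\le C(m^{1-\rho}+m^\beta).$$

Add these inequalities over dyadic blocks, and maximize over $\mu$. The result is

$$\bar f_n+Mv_n=\max_{\mu\in\Lambda}\frac1n\sum_{k=1}^nL(X_k,\mu)\le d^*+O(n^{-\rho}+n^{\beta-1}).\tag{6.4}$$

On the other hand, $L(\cdot,\bar\lambda)\ge d^*$ gives $\bar f_n+v_n\max_i|\bar\lambda^i|\ge d^*$. Since $\max_i|\bar\lambda^i|<M$, the two inequalities give the stated rate. Every limit point of $(\bar X_n,Y_n)$ is therefore feasible for (2.4) and has cost $d^*$.

3°. *Part (b).* For $\tau\in(0,1)$, let $n(m)$ be the first $n$ with $\sum_{k=m}^{n-1}b_k\ge\tau$. For large $m$, $n(m)\le2m$.

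Take $y=0$ and $\mu=(1-\delta)\lambda_m+\delta\hat\lambda$ in (6.1), with $\delta=\tau^{1/3}$. Here $S(\mu)\succeq(\delta\kappa-\theta)I$. So for large $m$, $L(x,\mu)-C\theta|x|^2\ge-C/\delta$ for all $x$. Hence $|\lambda_k-\mu|^2\le C\delta^2+C\tau/\delta+o(1)$, and

$$|\lambda_k-\lambda_m|\le C\tau^{1/3},\qquad m\le k\le n(m),\tag{6.5}$$

where $C$ does not depend on $\tau$.

Fix $\eta>0$, and choose $\tau$ so that the right side of (6.5) is at most $\eta/2$. The set $\{\lambda\in\Lambda:\operatorname{dist}(\lambda,\Lambda^*)\ge\eta/2\}$ is compact, and $d<d^*$ on it. So there are $h>0$ and a finite set $F\subset R^r$ such that $\min_{y\in F}L(y,\lambda)\le d^*-h$ on this set.

Suppose that $\operatorname{dist}(\lambda_m,\Lambda^*)\ge\eta$. Then the average of $\lambda_k$ over $[m,n(m))$, with weights $b_k$, lies in that compact set. Since $L$ is affine in $\lambda$, some $y\in F$ satisfies

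$$\sum b_kL(y,\lambda_k)\le(d^*-h)\sum b_k.$$

Let $\lambda^\dagger$ be the point of $\Lambda^*$ nearest to $\lambda_m$, and take $\mu=(1-\delta)\lambda^\dagger+\delta\hat\lambda$ with a new $\delta>0$. Then $L(x,\mu)\ge d^*-C\delta+\delta\kappa|x|^2/4$. So (6.1) gives

$$|\lambda_{n(m)}-\lambda^\dagger|^2\le|\lambda_m-\lambda^\dagger|^2-2\tau h+C\delta+o(1).$$

Fix $\delta$ small. Then the squared distance to $\Lambda^*$ falls by at least $\tau h$ over each late block which starts at distance $\eta$ or more. With (6.5), this gives $\limsup\operatorname{dist}(\lambda_n,\Lambda^*)\le2\eta$. The first assertion follows.

If $\rho_0>1-\beta$, choose $\rho>1-\beta$. Let $\mu\in\Lambda^*$ be a limit point of $\lambda_n$, and integrate (6.1) with respect to $\nu^*$. By (2.5) and (6.3),

$$|\lambda_n-\mu|^2\le|\lambda_m-\mu|^2+C(m^{1-\beta-\rho}+m^{-2\rho}),\qquad m\le n\le2m.$$

By adding over dyadic blocks, the same bound holds for all $n\ge m$, with a larger $C$. Let $m\to\infty$ along a sequence on which $\lambda_m\to\mu$. This shows that $\lambda_n\to\mu$.

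4°. *Part (c).* Let $S(\mu)$ be positive definite, with $\mu\in\Lambda^*$. Let $x^*$ minimize $L(\cdot,\mu)$, so that

$$L(x,\mu)\ge d^*+c|x-x^*|^2.$$

By (2.5), every solution of (2.4) is the point mass at $x^*$. Hence $x^*$ is the unique global minimizer of (2.1). The mean square bound follows from (6.4).

Inequality (2.5) also shows that $x^*$ minimizes $L(\cdot,\lambda)$ for every $\lambda\in\Lambda^*$. By (b), $L_x(x^*,\lambda_k)\to0$. If $S$ is positive definite on the compact set $\Lambda^*$, then $S(\lambda_k)\succeq cI$ for large $k$.

Put $W_k=|X_k-x^*|^2$. Expand $W_{k+1}$, and use Lemma 4.1 with $u_m$ a small multiple of $1/a_m$. For large $m$ and all $n>m$,

$$W_n-W_m\le\sum_{k=m}^{n-1}a_k(-cW_k+o(1))+Ca_m\log m,$$

where $o(1)\to0$ as $k\to\infty$. Fix $\eta>0$. Since $\sum a_k=\infty$, we have $W_k<\eta$ infinitely often. Given $n$, let $m$ be the last such index before $n$. The summands with $k>m$ are then negative, so $W_n\le\eta+o(1)$. Thus $X_n\to x^*$.

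5°. *Part (d).* If the lower limit were zero, some limit point of $(\bar X_n,Y_n)$ would have the form $(x,xx')$. By (a), $x$ would be feasible for (2.1), with $f(x)=d^*$. This contradicts the hypothesis. Q.E.D.

## 7. Multipliers Which Are Not Slow. Proof of Theorem 3.3

Take $G\ge4$. The objective in (3.1) is strictly convex, so (A2.1) holds, and (A2.3) is clear. The Kuhn–Tucker multiplier at $(1,-2)$ is $1/G$, and

$$S(1/G)=\begin{pmatrix}5&2\\2&1\end{pmatrix}$$

is positive definite. Hence (A2.2) holds, with $\Lambda^*=\{1/G\}$. The multiplier at the origin is $2/G$.

1°. *A Liapunov function.* Put $\Omega_n=G\varepsilon_n^{1/2}$. Since $\beta\le\alpha$, we have $\Omega_n\ge G(B/A)^{1/2}$, which is large when $G$ is large. Write $\Omega=\Omega_n$ and $X_n=(x_1,x_2)$, and use the coordinates

$$w=(G\lambda_n-2)/\Omega,\qquad z=x_2+2w/\Omega,\qquad y=(x_1,z,w).$$

Suppose that $\Omega|y|\le\delta$, with $\delta$ small, and that $n$ is large. The projection in (2.3) is then inactive. With $\Omega$ held fixed, substitution in (2.2), (2.3) shows that the increment of $y$ is

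$$a_n\big[(-3x_1-2z-\Omega w,\ -z,\ \Omega x_1)+e_n-(\xi_n^0,0)\big],$$

where

$$e_n=(4w/\Omega+2\Omega wx_1,\ \ 2w/\Omega-2x_1^2,\ \ -\Omega x_1^2),\qquad|e_n|\le C(\delta+1/\Omega)|y|.$$

Define $V=x_1^2+2z^2+w^2+3x_1w/\Omega$. For $\Omega\ge3$, it lies between $|y|^2/2$ and $2|y|^2$. Its derivative along the first vector in the bracket is

$$-3x_1^2-4x_1z-4z^2-3w^2+O(|y|^2/\Omega)\le-|y|^2+O(|y|^2/\Omega).$$

Fix $\delta$ small and $G$ large, so that the derivative, with $e_n$ included, is at most $-|y|^2/2$. From now on, constants may depend on $G$.

2°. *The noise does not dislodge the iterate.* Put $\Phi_n=\Omega_n^2V$, evaluated at time $n$. The squared increment of $y$ is at most $Ca_n^2(\Omega^2|y|^2+|\xi_n^0|^2)$, and $a_n\Omega_n^2=G^2b_n\to0$. Replacing $\Omega_n$ by $\Omega_{n+1}$ changes $\Phi$ by a factor $1+O(1/n)=1+o(a_n)$. So, for large $n$ and $\Phi_n\le\delta^2/2$,

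$$\Phi_{n+1}\le(1-ca_n)\Phi_n+h_n'\xi_n^0+Ca_nb_n|\xi_n^0|^2,$$

where $h_n$ is $\mathcal B_n$ measurable and $|h_n|^2\le Ca_nb_n\Phi_n$.

Choose an integer $p$ with $\alpha+p\beta>1$, and take the $p$th power. The term $p(1-ca_n)^{p-1}\Phi_n^{p-1}h_n'\xi_n^0$ has conditional mean zero. Apart from this and the leading term, each term has conditional mean at most $C(a_nb_n)^i\Phi_n^{p-i}$ for some real $i\in[1,p]$. By Young's inequality,

$$E[\Phi_{n+1}^p\mid\mathcal B_n]\le(1-ca_n)\Phi_n^p+Ca_nb_n^p.\tag{7.1}$$

Thus $\Phi_n^p+C\sum_{k\ge n}a_kb_k^p$, started at a large $n_0$ and stopped when $\Phi_n$ exceeds $\delta^2/2$, is a nonnegative supermartingale. If $n_0$ is large and $\Phi_{n_0}$ is small, then with probability at least $\frac12$ it is never stopped. On that event $\Phi_n$ converges, and $\sum a_n\Phi_n^p<\infty$ by (7.1). So $\Phi_n\to0$, and hence $X_n\to0$.

3°. *The trap is accessible.* A suitable value of $\xi_n^0$ puts $X_{n+1}$ at any given point. The constraint function takes all values up to $G/4$, and $\sum b_n=\infty$. So some finite noise sequence leads from the initial point to $(X,\lambda)=(0,2/G)$, and zero noise keeps it there until $n_0$. The state depends continuously on the noise, and the normal law has full support. Hence $\Phi_{n_0}$ is as small as required with positive probability. Q.E.D.

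## 8. Applications and Limitations

In (a) to (c), assume (A2.3), take $\beta>\alpha$, and let $M$ be large enough.

**(a) One constraint.** Let $f$ be strictly convex, and let there be a single inequality constraint with a strictly feasible point. Then $d^*$ is the global minimum of (2.1), convex or not [21, Appendix B]. So $\bar f_n$ converges to the global minimum value. For problem (3.1), Theorem 3.2(c) gives $X_n\to(1,-2)$ w.p.1, even when the algorithm starts at the local minimum.

**(b) Semidefinite programs.** A semidefinite program in standard form,

$$\text{minimize }\tfrac12\operatorname{tr}Q_0Y\quad\text{subject to}\quad\tfrac12\operatorname{tr}Q_iY+q_i(0)=0\ \ (1\le i\le s),\qquad Y\succeq0,$$

is the relaxation of a homogeneous problem. Suppose that its dual is strictly feasible and has a solution. Then $Y_n$ approaches the solution set, whatever the rank of the solutions. With $\alpha=\frac14$ and $\beta=\frac34$, the errors in cost and constraints are $O(n^{-\rho})$ for every $\rho<\frac14$. For nonhomogeneous problems, $\alpha=\frac16$ and $\beta=\frac56$ give every $\rho<\frac16$.

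**(c) Rounding without storing $Y_n$.** Let $\eta_k$ be independent standard normal variables, independent of the run, and accumulate $Z_n=\sum_{k\le n}\eta_kX_k$. Given the run, $Z_n$ is normal with covariance $nY_n$.

For example, take $f(x)=-\frac14\sum_{i<j}w_{ij}(x_i-x_j)^2$, with $w_{ij}\ge0$, and the constraints $x_i^2=1$. This is the maximum cut problem, in which each of the $2^r$ feasible points is a strict local minimum. Two centered jointly normal variables with correlation $t$ have opposite signs with probability $\pi^{-1}\arccos t\ge0.878\,(1-t)/2$, as used by Goemans and Williamson [22].

By Theorem 3.2(a), the conditional expected weight of the cut $\operatorname{sign}Z_n$ therefore has lower limit at least $0.878$ times the maximum. The state of the procedure consists of the three vectors $X_n$, $\lambda_n$ and $Z_n$.

**(d) Limitations.** The theorems concern quadratic data and independent additive noise. They do not cover the trigonometric example of [3], correlated noise, or a fixed bound on $X_n$. Some restriction on the functions is unavoidable, since with inactive constraints (2.2) is a stochastic gradient method, which can settle in a local minimum of a quartic. The rate exponents are not claimed to be the best possible, and the method is not claimed to be faster than semidefinite solvers which have exact data and an eigenvector subroutine.
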